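\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The computational threshold of heterogeneous multi-target detection depends on the shape of the targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many random signals with $n$ pixels can be recovered efficiently from a mixture of their third-order autocorrelations. These are the statistics used in multi-target detection when noise hides the individual targets. One-dimensional experiments of Bendory, Boumal, Leeb, Levin and Singer point to a computational barrier at about $\sqrt n$ signals. We prove this barrier for low-degree polynomial estimators, on an interval and on a square. We then show that such supports are exceptional. On a disk, and on every planar convex support other than a parallelogram, a polynomial-time algorithm recovers $n^{3/4}$ random binary images exactly, up to logarithmic factors. Low-degree estimators fail beyond $n^{3/4}$, although the images remain identifiable up to nearly $n$. For a tetrahedron the threshold is $n^{5/6}$.

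All the lower bounds follow from one inequality, valid for any finite support. It involves only the number of ways in which each triple of pixels can be translated inside the support.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{multi-target detection}, copies of $K$ unknown signals are planted at unknown positions in a large, noisy measurement. Let the signals $x_1,\ldots,x_K$ be functions on a known set $\Omega\subset\Z^d$ of $n$ pixels, extended by zero. The measurement has $N$ pixels and reads
\begin{equation}\label{eq:model}
y=\sum_{k=1}^K s_k\ast x_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N),
\end{equation}
where $s_k$ marks the positions of the copies of $x_k$. For large $\sigma$ the copies cannot be found. Bendory, Boumal, Leeb, Levin and Singer~\cite{mtd} showed that a long enough measurement still reveals the mixed autocorrelations of the signals. When the signals are equally frequent, as we assume throughout, these are
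\begin{equation}\label{eq:ac}
a^q[\ell_1,\ldots,\ell_{q-1}]=\frac1{Kn}\sum_{k=1}^K\sum_{i\in\Z^d}x_k[i]\,x_k[i+\ell_1]\cdots x_k[i+\ell_{q-1}],\qquad q=1,2,3.
\end{equation}

How large can $K$ be if the signals are to be computed from~\eqref{eq:ac}? For an interval, a count of equations in~\cite{mtd} leaves room for about $n/2$ signals. Yet in Experiment~2 of that paper, with exact autocorrelations of equally frequent random signals, optimization succeeds only up to $K\approx\sqrt n$. The authors suggest that a statistical-computational gap may be responsible. The same square root appears in multi-reference alignment~\cite{boumal}, so one might expect it to be a general law for third-order translation invariants.

We show that there is no such law: the exponent depends on the shape of $\Omega$. The table gives the results up to logarithmic factors. Precise statements are in Section~\ref{sec:theory}.
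\begin{center}
\begin{tabular}{lcc}
\hline
Support & Polynomial time & Low-degree estimators\\
 & suffices up to & fail beyond\\
\hline
Interval & see Section~\ref{sec:connection} & $n^{1/2}$\\
Square & $n^{1/2}$ & $n^{1/2}$\\
Planar convex, not a parallelogram & $n^{3/4}$ & $n^{3/4}$\\
Tetrahedron & $n^{5/6}$ & $n^{5/6}$\\
\hline
\end{tabular}
\end{center}
For instance, cutting any fixed small corner off a square raises the exponent from $1/2$ to $3/4$.

The reason is geometric. An acute triangle inscribed in a disk cannot be translated without leaving the disk. The corresponding entry of $a^3$ involves no averaging over positions, so it equals a third moment of perfectly centered targets. A disk has of the order of $n^{3/2}$ such triples of pixels, and a square has only of the order of $n$. Our algorithm uses these triples to separate the signals along the boundary, and then works inward.

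\subsection*{Models for the signals}

\paragraph{The pixel values.} In the \emph{binary model}, the values $x_k[p]$, $p\in\Omega$, are independent uniform signs. In the \emph{Gaussian model}, used in the experiment of~\cite{mtd}, they are independent standard normal variables. The recovery guarantees concern the binary model. The lower bounds hold in both.

\paragraph{The support.} Unless stated otherwise, $\Omega=L\C\cap\Z^d$, where $\C\subset\R^d$ is a fixed compact convex set with nonempty interior and the integer $L$ tends to infinity. Thus $n\asymp L^d$. A parallelogram is \emph{rational} if its sides are parallel to integer vectors, as for the usual square window. The \emph{standard simplex} is $\{p:p_i\ge0,\ \sum_i p_i\le1\}$. Constants $c,C$, and those implied by $O$, $\asymp$ and $\gtrsim$, may depend on $\C$. ``With high probability'' means with probability $1-o(1)$.

\section{Connection with cryo-electron microscopy and tensor decomposition}\label{sec:connection}

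Model~\eqref{eq:model} is an abstraction of cryo-electron microscopy for molecules that are too small to be located in a micrograph~\cite{toward}. The number $K$ stands for the variety of particle images, caused by different conformations or views. Later work has treated rotated images~\cite{kreymer} and has given finite-sample guarantees for a single signal at off-grid positions~\cite{little}. Our concern is the growth of $K$ with $n$.

The closest results are for heterogeneous multi-reference alignment, the periodic version of the problem. There the barrier at $\sqrt n$ was conjectured in~\cite{boumal,thesis}. Wein~\cite{thesis} proved that $\sqrt n/\operatorname{polylog}n$ Gaussian signals can be estimated in polynomial time, up to cyclic shifts; see also~\cite{mw}. Periodic autocorrelations are sums of aperiodic ones, so that algorithm applies to~\eqref{eq:ac} on an interval. We know of no earlier efficient algorithm that passes $\sqrt n$ for~\eqref{eq:ac} on a convex support, and of no earlier computational lower bound for this problem.

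Random $m\times m\times m$ tensors can be decomposed efficiently up to rank about $m^{3/2}$~\cite{gm,mss}, also when the components are asymmetric~\cite{kp}. Larger ranks can be reached in subexponential time~\cite{jmx}. This is the source of our exponent $3/4$, and we claim no improvement in tensor decomposition itself. We give a short algorithm for that step because we need exact recovery of asymmetric sign vectors by an estimator of low degree. It adapts the tensor networks of~\cite{mw,wein}. Reconstruction from the boundary inward is an old idea in phase retrieval, where it is used for one image on a special support~\cite{fienup}.

The lower bound is in the low-degree framework of Schramm and Wein~\cite{sw}. Wein~\cite{wein} proved such a bound for unstructured tensors with one enlarged component. He also proposed to break the symmetry between components by side information, as we do. Bounding the error through a dual certificate follows~\cite{wein,sohn}, and cumulants play a central role in~\cite{sw}. The task here is to build a certificate that accounts for the averaging over translations inside an arbitrary set.

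\section{Autocorrelation analysis}\label{sec:ac}

We index the third-order autocorrelation by triples of pixels:
\begin{equation}\label{eq:T}
T[p,q,z]=Kn\,a^3[q-p,z-p]=\sum_{k=1}^K\sum_{\tau\in\Z^d}x_k[p+\tau]\,x_k[q+\tau]\,x_k[z+\tau].
\end{equation}
The number of translations that contribute is the \emph{mobility} of the triple,
\[
\mu(p,q,z)=\#\{\tau\in\Z^d:\ p+\tau,\ q+\tau,\ z+\tau\in\Omega\}.
\]
A triple in $\Omega$ is \emph{rigid} if $\mu=1$. In that case $T[p,q,z]=\sum_kx_k[p]x_k[q]x_k[z]$. The following quantity gives each entry of $a^3$ a weight inversely proportional to its mobility:
\begin{equation}\label{eq:Lambda}
\Lambda(\Omega)=n+\sum_{p,q,z\in\Omega}\frac1{\mu(p,q,z)^2}
=n+\sum_{\ell_1,\ell_2:\ \mu(0,\ell_1,\ell_2)>0}\frac1{\mu(0,\ell_1,\ell_2)}.
\end{equation}
Every threshold in the table is $\sqrt{\Lambda(\Omega)}$, up to logarithmic factors. The next estimates are proved in Appendix~\ref{app:Lambda}.

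\begin{proposition}\label{prop:Lambda}
If $d=1$, then $\Lambda(\Omega)=O(n\log n)$. If $d\ge2$, then $\Lambda(\Omega)=O(n^{2-1/d})$. If $\C$ is a rational parallelogram, then $\Lambda(\Omega)=O(n\log^2n)$.
\end{proposition}

\section{Theory}\label{sec:theory}

We first state what can be recovered in the plane, then the matching limitations, and finally an extension to higher dimensions. To \emph{recover the signals} means to output the set $\{x_1,\ldots,x_K\}$ exactly.

\subsection{Guarantees for planar supports}

\begin{thm}\label{thm:plane}
Let $d=2$. In the binary model, the algorithm of Section~\ref{sec:alg} recovers the signals from $a^3$ in time polynomial in $n$, with high probability, in each of the following cases:
\begin{enumerate}
\item[(i)] $\C$ is not a parallelogram and $K\le n^{3/4}/\log^{12}n$;
\item[(ii)] $\C$ is a rational parallelogram and $K\le n^{1/2}/\log^{12}n$.
\end{enumerate}
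\end{thm}

The proof is assembled in Section~\ref{sec:assembly}. Without the restriction on time, many more signals can be recovered, as we prove in Appendix~\ref{app:stat}.

\begin{proposition}\label{prop:stat}
Let $d=2$, let $\C$ not be a parallelogram, and let $K\le n/\log^{12}n$. In the binary model, an exhaustive search recovers the signals from $a^3$ with high probability.
\end{proposition}

The exponent in this proposition is optimal. For $K\le n^2$ the data take at most $2^{O(n^2\log n)}$ values, and any given output is correct with probability at most $K!\,2^{-Kn}$. Hence recovery fails for $Cn\log n\le K\le n^2$.

The guarantees extend to a finite measurement. Suppose that~\eqref{eq:model} contains a known number $\gamma N/n$ of complete copies, with independent uniform labels. Their positions are arbitrary but \emph{well separated}: pixels of different copies never differ by an element of $\Omega-\Omega$.

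\begin{corollary}\label{cor:noise}
If $N\ge K^2n^6(1+\sigma)^6/\gamma^2$, then Theorem~\ref{thm:plane} and Proposition~\ref{prop:stat} hold with $y$ as the input in place of $a^3$.
\end{corollary}

The proof is in Appendix~\ref{app:noise}. The power of $n$ is not optimized.

\subsection{Limitations of low-degree estimators}

The data are symmetric in the $K$ signals, so an estimator must be told which one to estimate. We give it the values of $x_1$ on a small set $H$ of pixels, and ask for a value, or a product of values, elsewhere. The estimator $0$ has mean squared error $1$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\Omega\subset\Z^d$ be any finite set, let $H\subset\Omega$, and let $S\subset\Omega\setminus H$ have one, two or three elements. Let $f$ be a polynomial of degree at most $D\ge1$ in the entries of $a^1,a^2,a^3$, whose coefficients are arbitrary measurable functions of $x_1|_H$. Then, in the binary model and in the Gaussian model,
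\begin{equation}\label{eq:lower}
\E\Big(f-\prod_{p\in S}x_1[p]\Big)^2\ \ge\ 1-\big(2D(1+|H|)\big)^{C_0}\,\frac{\sqrt{\Lambda(\Omega)}}{K}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Together with Proposition~\ref{prop:Lambda}, it gives the following.

\begin{corollary}\label{cor:lower}
Put $K_*=n^{1/2}$ for an interval or a rational parallelogram, and $K_*=n^{1-1/(2d)}$ for any other $\C$. For every $A$ there is an $A'$ such that the error in~\eqref{eq:lower} is at least $1-o(1)$ whenever $D,|H|\le\log^An$ and $K\ge K_*\log^{A'}n$. If $K\ge K_*n^{\epsilon}$ with $\epsilon>0$ fixed, the same holds for $D,|H|\le n^{\epsilon/(3C_0)}$.
\end{corollary}

For Gaussian signals on an interval, this places a low-degree barrier where Experiment~2 of~\cite{mtd} breaks down. For a disk, it shows that low-degree estimators fail between $n^{3/4}$ and $n$, where the signals are still identifiable.

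The class of estimators in Theorem~\ref{thm:lower} is strong enough to succeed below the threshold. Under the assumptions of Theorem~\ref{thm:plane}, a polynomial with $D=O(\log^3n)$ and $|H|=O(\log n)$ estimates $x_1[p]x_1[q]$, for suitable $p,q$, with error $o(1)$. This is shown at the end of Appendix~\ref{app:ladder}.

\subsection{Supports in higher dimensions}

By Corollary~\ref{cor:lower}, no convex support in dimension $d$ has a low-degree exponent above $1-1/(2d)$. Simplices attain this value in infinitely many dimensions, including $d=3$.

\begin{thm}\label{thm:simplex}
Let $\C$ be the standard simplex in dimension $d\ge2$, with $d\not\equiv1\pmod 3$. In the binary model, if $K\le n^{1-1/(2d)}/\log^{12}n$, the signals can be recovered from $a^3$ in polynomial time with high probability.
\end{thm}

\section{Algorithms}\label{sec:alg}

The algorithm has three stages. The first selects sets of pixels. They depend only on $\C$ and $L$, and we regard them as part of the description of the algorithm. The second stage separates the signals on two of these sets. The third extends each signal to all of $\Omega$.

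\subsection{Selecting the pixels}

Cases (i) and (ii) refer to the supports in Theorem~\ref{thm:plane}, and case (iii) to those in Theorem~\ref{thm:simplex}. For a disk, the sets $A_i(t)$ below are the $t$-neighborhoods of three short arcs placed $120^\circ$ apart.

\begin{lem}\label{lem:geom}
Put $M=n$ in cases (i) and (iii), and $M=L$ in case (ii). There are a constant $t_0\ge1$, a number $t_{\max}=O(L)$, and sets $A_1(t),A_2(t),A_3(t)\subset\Omega$ for $t_0\le t\le t_{\max}$, with the following properties. They have at least three elements, increase with $t$, equal $\Omega$ at $t_{\max}$, and satisfy
\begin{equation}\label{eq:geom}
\mu\le Ct^d\ \text{ on }A_1(t)\times A_2(t)\times A_3(t),\qquad |A_i(t)|\,|A_j(t)|\ge cMt^d\quad(i\ne j).
\end{equation}
In cases (i) and (iii) there are also disjoint sets $S_i\subset A_i(t_0)$ such that every triple in $S_1\times S_2\times S_3$ is rigid, and
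\[
|S_1|=|S_2|\ge|S_3|\gtrsim L,\qquad |S_2||S_3|\gtrsim n,\qquad |S_1||S_2||S_3|\asymp L^{2d-1}.
\]
\end{lem}

The proof is in Appendix~\ref{app:geom}.

\subsection{Separating the signals on the boundary}\label{sec:ladder}

Suppose that, for disjoint sets $S_1,S_2,S_3$ and some $K'\le n$,
\begin{equation}\label{eq:cp}
T[p,q,z]=\sum_{k=1}^{K'}\tilde x_k[p]\,\tilde x_k[q]\,\tilde x_k[z]\qquad\text{on }S_1\times S_2\times S_3.
\end{equation}
Fix a set $H\subset S_3$ of size $h=\lceil3\log_2n\rceil$. Divide $S_1$ and $S_2$ into disjoint \emph{blocks} of size $m$, and $S_3\setminus H$ into blocks of size $m'\le m$, discarding remainders. We try every $g\in\{\pm1\}^H$ as a guess for the values of one component on $H$. There are at most $2n^3$ guesses.

For a given $g$, a \emph{run} updates a matrix $Z$ indexed by $P\times Q$, where $P$ and $Q$ are blocks in $S_1\cup S_2$. It starts with $P\subset S_1$, $Q\subset S_2$ and
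\[
Z[p,q]=\frac1h\sum_{z\in H}g[z]\,T[p,q,z].
\]
There are two kinds of step. In both, a block in $S_1$ is replaced by an unused block in $S_2$, and vice versa.
\begin{itemize}
\item A \emph{filter} replaces $P$ by $P'$ and sets
\[
Z'[p',q]=\frac1{mh}\sum_{p\in P,\ z\in H}g[z]\,T[p',p,z]\,Z[p,q].
\]
\item A \emph{coupling} replaces $P,Q$ by $P',Q'$, takes an unused block $B\subset S_3\setminus H$, and sets
\[
Z'[p',q']=\frac1{m^2m'}\sum_{p\in P,\ q\in Q,\ z\in B}T[p',p,z]\,T[q',q,z]\,Z[p,q].
\]
\end{itemize}
A filter damps the components that disagree with $g$, but creates cross terms between components. Couplings damp the cross terms.

A run consists of $R=2\lceil2h\log n\rceil$ rounds. Each round is one filter followed by $J$ couplings, where $J=0$ or $J=2\lceil\log_2n\rceil$. We make $2\lceil10\log n\rceil+1$ runs. They all end on the same blocks $P_*\subset S_1$ and $Q_*\subset S_2$, and otherwise use different blocks. (If $J=0$, then $Q=Q_*$ throughout.) This requires $O(\log^4n)$ blocks. The output $Z_g$ is the entrywise median of the runs, rounded to the nearest integer.

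\begin{lem}\label{lem:ladder}
Assume~\eqref{eq:cp}. Let the vectors $\tilde x_k|_H\in\{0,\pm1\}^H$ be fixed, and let those without a zero be pairwise distinct up to sign. Let all other entries of the $\tilde x_k$ be independent uniform signs. Put
\[
\eta=\frac{K'}m\quad\text{if }J=0,\qquad\quad \eta=\frac{22J}{m'}\Big(1+\frac{K'}m\Big)^2\quad\text{if }J>0,
\]
and suppose that $\eta\le\log^{-5}n$. With high probability, the following holds for all $g$. If $g=\pm\tilde x_k|_H$ for some $k$, then $Z_g=\pm(\tilde x_k|_{P_*})(\tilde x_k|_{Q_*})^\top$. Otherwise $Z_g=0$.
\end{lem}

The proof is in Appendix~\ref{app:ladder}. Factoring a nonzero $Z_g$ gives one component on $P_*$ and on $Q_*$, each up to a sign.

\subsection{Extending to the interior}

Once a signal is known on sets $P$ and $Q$, we estimate a further pixel by
\begin{equation}\label{eq:grow}
\hat x_k[z]=\sign\sum_{p\in P,\ q\in Q}x_k[p]\,x_k[q]\,T[p,q,z].
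\end{equation}
Triples deeper in $\Omega$ are more mobile, so the interference grows. By~\eqref{eq:geom}, the number of known pairs $(p,q)$ grows at least as fast. Appendix~\ref{app:grow} turns this into the following statement.

\begin{lem}\label{lem:grow}
In the setting of Lemma~\ref{lem:geom}, fix $P_*\subset A_1(t_0)$ and $Q_*\subset A_2(t_0)$, each with at least three elements. Suppose that
\[
K\log^7n=o\big(\min\{M,\ |P_*||Q_*|,\ |Q_*||A_3(t_0)|\}\big).
\]
Then a polynomial-time procedure has the following property with high probability, in the binary model. For every $k$, given $T$, $\pm x_k|_{P_*}$ and $\pm x_k|_{Q_*}$ with arbitrary signs, it returns $x_k$.
\end{lem}

\subsection{Proof of Theorems~\ref{thm:plane} and~\ref{thm:simplex}}\label{sec:assembly}

The vectors $x_k|_H$ are pairwise distinct up to sign, except with probability $K^22^{-h}\le1/n$.

In cases (i) and (iii), take the sets $S_i$ of Lemma~\ref{lem:geom}. By rigidity, \eqref{eq:cp} holds with $\tilde x_k=x_k$. Take $J>0$, $m\asymp|S_1|/\log^4n$ and $m'\asymp|S_3|/\log^4n$. Then $m^2m'\asymp L^{2d-1}/\log^{12}n$, whereas $K^2=O(L^{2d-1}/\log^{24}n)$. Hence $\eta=O(\log^{-11}n)$, and Lemma~\ref{lem:ladder} applies after conditioning on the values on $H$. The minimum in Lemma~\ref{lem:grow} is at least $cn/\log^8n$, so that lemma completes the recovery.

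In case (ii), write
\begin{equation}\label{eq:par}
\Omega=\{p\in\Z^2:\ u_0\le u(p)\le u_1,\ \ v_0\le v(p)\le v_1\},
\end{equation}
with primitive integer linear forms $u,v$ and integer bounds. Let $S_3=H$ consist of the $h$ pixels nearest to the corner $(u,v)=(u_0,v_0)$. For large $n$, it contains a pixel with $u=u_0$ and a pixel with $v=v_0$. If $u(p)=u_1$, $v(q)=v_1$ and $z\in H$, then every translation that contributes to $T[p,q,z]$ lies in
\[
\mathcal T=\{\tau\in\Z^2:\ u(\tau)\le0,\ v(\tau)\le0,\ |\tau|\le t_1\},\qquad t_1=C\sqrt h.
\]
Choose $S_1$ and $S_2$ in the middle thirds of the sides $u=u_1$ and $v=v_1$, with pixels more than $2t_1$ apart and $|S_i|\asymp L/\sqrt h$.

Now~\eqref{eq:cp} holds with the $K'=K|\mathcal T|=O(K\log n)$ components $\tilde x_{k,\tau}=x_k[\,\cdot+\tau]$. The pixels $p+\tau$, for $p\in S_1\cup S_2$ and $\tau\in\mathcal T$, are distinct, lie in $\Omega$, and avoid $H+\mathcal T$. This gives the independence required by Lemma~\ref{lem:ladder}. If $\tau\ne0$, then $u(\tau)<0$ or $v(\tau)<0$, so $\tilde x_{k,\tau}$ has a zero on $H$. Thus only the unshifted signals produce a nonzero $Z_g$. With $J=0$ and $m\asymp L/\log^{4.5}n$ we have $\eta=O(\log^{-6.5}n)$. Finally, $K\log^7n=O(L/\log^5n)=o(m)$, so Lemma~\ref{lem:grow} applies. \qed

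\section{Summary}

The number of signals that can be separated efficiently from three autocorrelations is not determined by the number of pixels. The square-root barrier observed in~\cite{mtd} holds for low-degree estimators on intervals and squares. On a disk, the threshold is $n^{3/4}$, and a gap remains between it and the statistical limit. Conclusions about heterogeneity drawn from one-dimensional or periodic models therefore need not carry over to round targets.

The results have limits. A low-degree lower bound is evidence of hardness, and does not exclude all polynomial-time algorithms. The algorithm assumes equally frequent binary signals and a sharp, known boundary, and it is not designed for practical sizes. Rotations, projections and the point spread function of the microscope are absent from the model. We have not determined the exponent for parallelograms with irrational sides, or for general convex bodies in dimension three and above. The three-dimensional ball is a natural next case; Corollary~\ref{cor:lower} bounds its low-degree exponent by $5/6$.

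\appendix

\section{Proof of Proposition~\ref{prop:Lambda}}\label{app:Lambda}

Let $\rho(\ell_1,\ell_2)$ be the least $r$ such that $\{0,\ell_1,\ell_2\}$ fits in a translate of $r\C$. This is the gauge of the convex body $\{(q-p,z-p):p,q,z\in\C\}\subset\R^{2d}$, which has the origin in its interior. In particular, $\rho$ is homogeneous and Lipschitz. Comparing volumes, for each integer $s\in[0,L]$ there are $O(L^{2d-1})$ integer pairs with $L-s-1<\rho\le L-s$.

Since $L\C=(L-s)\C+s\C$, the real translations that place such a triple in $L\C$ include a translate of $s\C$. Hence $\mu\ge c(1+s)^d$ whenever $\mu>0$, and
\[
\Lambda(\Omega)\le n+CL^{2d-1}\sum_{s=0}^L(1+s)^{-d}.
\]
This gives the first two bounds.

For a rational parallelogram~\eqref{eq:par} and a triple in $\Omega$, let $s$ be $u_1-u_0$ minus the range of $u$ on the triple. Define $s'$ in the same way from $v$. Translating by multiples of two integer vectors parallel to the sides shows that $\mu\ge c(1+s)(1+s')$. A given $s$ leaves $O(L)$ choices for $(u(\ell_1),u(\ell_2))$, and a given $s'$ leaves $O(L)$ choices for $(v(\ell_1),v(\ell_2))$. Summing over $s$ and $s'$ gives $O(L^2\log^2L)$. \qed

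\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a random variable $U$ of small norm that has the same correlation as the target with every admissible $f$. Condition on $x_1|_H=\xi$, and write $\E_\xi$ for the conditional expectation. Put $h=|H|$ and $\omega=2+\sum_{p\in H}|\xi[p]|$. The symbols $\Gamma_0,\Gamma_1,\ldots$ denote powers of $2D(1+h)\omega$ with absolute constant exponents.

\subsection{Coordinates}

A \emph{pattern} $\Delta$ is a multiset of one, two or three pixels of $\Omega$. In the binary model we allow only sets. We list the pixels of a pattern in lexicographic order, and call the positions in the list its \emph{slots}. Put $\chi_\Delta(x)=\prod_p\mathrm{He}_{m_p}(x[p])$, where $m_p$ is the multiplicity of $p$ and $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. The $\chi_\Delta$ are centered and orthogonal, and $1\le\E\chi_\Delta^2\le6$. The target is $\chi_S(x_1)$.

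The \emph{shape} of a pattern is its orbit under translations of $\Z^d$. We partition the patterns into \emph{classes}. Patterns of size two or three are grouped by shape, and each single pixel forms its own class. By~\eqref{eq:Lambda},
\begin{equation}\label{eq:classes}
\sum_\alpha|\alpha|^{-1}\le2\Lambda,\qquad\text{where }\Lambda=\Lambda(\Omega).
\end{equation}
Put $T_\alpha=\sum_k\sum_{\Delta\in\alpha}\chi_\Delta(x_k)$. Every entry of $a^1,a^2,a^3$ is an affine function of the $T_\alpha$. For entries with repeated pixels, use $t^2=\mathrm{He}_2(t)+1$ and $t^3=\mathrm{He}_3(t)+3t$, or $t^2=1$ in the binary model. It therefore suffices to treat polynomials in the $T_\alpha$.

For formal variables $\theta=(\theta_\alpha)$ and one random signal $x$, define the power series
\[
\Theta(x)=\sum_\alpha\theta_\alpha\sum_{\Delta\in\alpha}\chi_\Delta(x),\qquad
\langle F\rangle=\frac{\E[Fe^{\Theta}]}{\E[e^{\Theta}]},\qquad
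\Phi(\theta)=\frac{\E_\xi[\chi_S(x_1)e^{\Theta(x_1)}]}{\E_\xi[e^{\Theta(x_1)}]},
\]
and
\begin{equation}\label{eq:psi}
\psi_\alpha(\theta)=\frac1{|\alpha|}\sum_{\Delta\in\alpha}\frac1{\E\chi_\Delta^2}\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\langle\chi_B\rangle.
\end{equation}
Here $\pi$ runs over the partitions of the slots of $\Delta$, and each part is viewed as a pattern. Neither $\Phi$ nor any $\langle\chi_B\rangle$ has a constant term. Orthogonality then gives $\psi_\alpha=\theta_\alpha+(\text{terms of degree at least }2)$.

The sum over $\pi$ is the joint cumulant, under $\langle\cdot\rangle$, of the variables $x[p]$ in the slots of $\Delta$, minus its value at $\theta=0$. For distinct pixels this is the moment--cumulant formula. For repeated Gaussian pixels, it follows by differentiating $\log\langle\exp(t\cdot x-|t|^2/2)\rangle$ at $t=0$. Consequently, the parts of degree $j\ge1$ of $\psi_\alpha$ and $\Phi$ have the coefficient arrays
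\begin{align}
\psi^{(j)}_\alpha(\beta_1,\ldots,\beta_j)&=\frac1{j!\,|\alpha|}\sum_{\Delta_0\in\alpha}\ \sum_{\Delta_i\in\beta_i}\frac{\cum\big((x[p])_{p\in\Delta_0},\chi_{\Delta_1},\ldots,\chi_{\Delta_j}\big)}{\E\chi_{\Delta_0}^2},\label{eq:psij}\\
\Phi_j(\beta_1,\ldots,\beta_j)&=\frac1{j!}\sum_{\Delta_i\in\beta_i}\cum_\xi(\chi_S,\chi_{\Delta_1},\ldots,\chi_{\Delta_j}).\label{eq:Phij}
\end{align}
These cumulants are untilted, and the second is conditional on $x|_H=\xi$. In~\eqref{eq:psij}, each slot of $\Delta_0$ supplies a separate argument. For $j\le D$ we use three facts.
\begin{enumerate}
\item[(a)] \emph{Size.} Each cumulant is at most $\Gamma_0^j$ in absolute value. Indeed, it has $r\le j+3$ arguments, each of $L^r$ norm $O(r^{3/2}\omega^3)$. The coefficients of the moment--cumulant formula have absolute sum at most $r^r$, and H\"older's inequality bounds each term.
\item[(b)] \emph{Pairing.} If a cumulant is nonzero, its slots can be paired so that each pair consists of slots of two different patterns occupying the same pixel. In~\eqref{eq:Phij}, $S$ counts as a pattern and slots in $H$ are left out. In the binary model, each random pixel must occur an even number of times, as one sees by flipping its sign. In the Gaussian model, the diagram formula~\cite{pt} writes the cumulant as a sum over connected pairings with no pair inside one argument. Two slots of $\Delta_0$ cannot be paired, since they would be disconnected from the rest.
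\item[(c)] \emph{Connectedness.} A cumulant vanishes if its arguments split into two independent groups. Thus, in a nonzero term of~\eqref{eq:Phij}, the intersection graph of $S,\Delta_1,\ldots,\Delta_j$ is connected. In a nonzero term of~\eqref{eq:psij}, the patterns $\Delta_1,\ldots,\Delta_j$ cover $\Delta_0$, and their intersection graph is connected \emph{without} $\Delta_0$. This is because a single pixel cannot link two disjoint patterns.
\end{enumerate}
The last property is the reason for using cumulants in~\eqref{eq:psi}. It ensures that the shapes nearly determine the relative positions.

\subsection{Two norms}

Let $F$ be an array indexed by $j$-tuples of classes. Let $\|F\|_*$ be the maximum, over $j$-tuples of shapes, of the sum of $|F|$ over the tuples of classes with those shapes. Let
\[
\|F\|_\circ=\sup\sum_{\alpha_1,\ldots,\alpha_j}|F(\alpha_1,\ldots,\alpha_j)|\,t^1_{\alpha_1}\cdots t^j_{\alpha_j},
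\]
where the supremum is over nonnegative vectors $t^i$ with $\|t^i\|^2:=\sum_\alpha|\alpha|(t^i_\alpha)^2\le1$. Taking $t^i_\alpha$ proportional to $1/|\alpha|$ and using~\eqref{eq:classes}, we get
\begin{equation}\label{eq:l2}
\sum_{\alpha_1,\ldots,\alpha_j}\frac{F(\alpha_1,\ldots,\alpha_j)^2}{|\alpha_1|\cdots|\alpha_j|}\le\|F\|_*\,\|F\|_\circ\,(2\Lambda)^{j/2}.
\end{equation}
To \emph{substitute} $\psi^{(j)}$ in an argument of an array $F$ is to form $\sum_\alpha F(\ldots,\alpha,\ldots)\psi^{(j)}_\alpha(\beta_1,\ldots,\beta_j)$.

\begin{lem}\label{lem:norms}
For $j\le D$ and for either norm, $\|\Phi_j\|\le\Gamma_2^j$, and substituting $\psi^{(j)}$ multiplies the norm of an array by at most $\Gamma_2^{j-1}$.
\end{lem}

\begin{proof}
Substituting $\psi^{(1)}$ changes nothing, and $j\le2(j-1)$ for $j\ge2$. It is therefore enough to prove both claims with the bound $\Gamma_1^j$, and to take $\Gamma_2=\Gamma_1^2$.

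\emph{The norm $\|\cdot\|_*$.} Fix the shapes of $\Delta_1,\ldots,\Delta_j$. Up to a common translation, a connected arrangement is determined by a spanning tree and one pair of coinciding slots for each edge. By (c), at most $(9(j+1))^j$ tuples contribute to~\eqref{eq:Phij}, since $S$ is fixed. With (a), this bounds $\|\Phi_j\|_*$.

Likewise, the tuples $(\Delta_0,\ldots,\Delta_j)$ that contribute to~\eqref{eq:psij} lie in at most $n_j=(9j)^j(3j+1)^3$ orbits under common translation. So at most $n_j$ shapes of $\alpha$ occur. For a fixed $\Delta_0$, each orbit supplies at most one tuple, and the sum over $\Delta_0\in\alpha$ cancels the factor $1/|\alpha|$. Hence $\sum|\psi^{(j)}_\alpha(\beta_1,\ldots,\beta_j)|\le n_j\Gamma_0^j$, where the sum is over classes with the fixed shapes. Substitution therefore costs at most $n_j^2\Gamma_0^j$.

\emph{The norm $\|\cdot\|_\circ$.} We use a special case of Finner's inequality~\cite{finner}. If every summation variable occurs in exactly two of the nonnegative functions $f_i$, once in each, then
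\begin{equation}\label{eq:finner}
\sum\prod_if_i\le\prod_i\|f_i\|_{\ell^2}.
\end{equation}
This follows by contracting two functions at a time and applying the Cauchy--Schwarz inequality.

View $t^i$ as a function of the sorted list of pixels of a pattern, equal to zero on other lists. Its $\ell^2$ norm is then at most $\|t^i\|$. There are at most $3^{j+1}(3j+3)^{3j}$ choices for the sizes of the patterns and the pairing in (b). For each choice, apply~\eqref{eq:finner} with one variable for each pair. With (a), this gives
\[
\sum_{\alpha,\beta_1,\ldots,\beta_j}|\alpha|\,t^0_\alpha\,|\psi^{(j)}_\alpha(\beta_1,\ldots,\beta_j)|\,t^1_{\beta_1}\cdots t^j_{\beta_j}\le\Gamma_1^j\prod_{i=0}^j\|t^i\|.
\]
By duality, the vector $\alpha\mapsto\sum_\beta|\psi^{(j)}_\alpha(\beta)|\,t^1_{\beta_1}\cdots t^j_{\beta_j}$ has norm at most $\Gamma_1^j\prod_{i\ge1}\|t^i\|$. This proves the claim on substitution.

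For $\Phi_j$, also choose which slots lie in $H$, in at most $8^j$ ways. In~\eqref{eq:finner}, replace $t^0$ by the indicator of the list $S$, which has norm $1$, and include the indicator of $H$ once for each such slot. These indicators contribute at most $(1+h)^{3j/2}$.
\end{proof}

\subsection{The certificate}

We express $\Phi$ as a series in $\psi$. For $1\le v\le D$, define arrays recursively by
\[
Y_v=\Phi_v-\sum_{r=1}^{v-1}\ \sum_{\substack{j_1+\cdots+j_r=v\\ j_i\ge1}}Y_r\circ\big(\psi^{(j_1)},\ldots,\psi^{(j_r)}\big),
\]
where $\circ$ denotes substitution in each argument. By construction,
\begin{equation}\label{eq:match}
\sum_{v=1}^D\ \sum_{\alpha_1,\ldots,\alpha_v}Y_v(\alpha_1,\ldots,\alpha_v)\,\psi_{\alpha_1}\cdots\psi_{\alpha_v}=\Phi\qquad\text{through degree }D.
\end{equation}
Put $\Gamma=3D\Gamma_2$. Then $\|Y_v\|\le\Gamma^v$ in both norms. Indeed, by induction and Lemma~\ref{lem:norms},
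\[
\|Y_v\|\le\Gamma_2^v+\sum_{r<v}\binom{v-1}{r-1}\Gamma^r\Gamma_2^{v-r}
\le\Gamma^v\Big(\frac13+\Big(1+\frac1{3D}\Big)^{v-1}-1\Big)\le\Gamma^v.
\]

Expand the left side of~\eqref{eq:match} using~\eqref{eq:psi}. It becomes a linear combination of products $\langle\chi_{B_1}\rangle\cdots\langle\chi_{B_b}\rangle$ with $v\le b\le3v$. We may assume $K\ge6D$, since otherwise~\eqref{eq:lower} is trivial. Replace each product by the average of $\chi_{B_1}(x_{k_1})\cdots\chi_{B_b}(x_{k_b})$ over distinct $k_1,\ldots,k_b\in\{2,\ldots,K\}$, and call the result $U$.

The signals are independent and $\sum_\alpha\theta_\alpha T_\alpha=\sum_k\Theta(x_k)$. Hence the ratio
\[
\E_\xi\big[Ue^{\sum\theta_\alpha T_\alpha}\big]\big/\,\E_\xi\big[e^{\sum\theta_\alpha T_\alpha}\big]
\]
is the left side of~\eqref{eq:match}. The same ratio with $\chi_S(x_1)$ in place of $U$ is $\Phi$. Comparing coefficients through degree $D$ gives $\E_\xi[Uf]=\E_\xi[\chi_S(x_1)f]$ for every admissible $f$. Therefore
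\begin{equation}\label{eq:dual}
\E_\xi\big(f-\chi_S(x_1)\big)^2=1-2\E_\xi[Uf]+\E_\xi f^2\ge1-\E_\xi U^2.
\end{equation}

It remains to bound $U$. For each of the $v$ factors in~\eqref{eq:match}, there are $1+2+5=8$ choices of the size of the pattern and the partition of its slots. Fix $v$ and these choices. The corresponding part of $U$ is the average, over distinct indices, of a kernel $F(x_{k_1},\ldots,x_{k_b})$. This kernel is a sum of orthogonal terms indexed by $(\Delta_1,\ldots,\Delta_v)$. Each term is a function of squared norm at most $6^v$, times a coefficient of absolute value at most $2^v|Y_v(\alpha_1,\ldots,\alpha_v)|/(|\alpha_1|\cdots|\alpha_v|)$. By~\eqref{eq:l2},
\[
\E_\xi F^2\le\big(24\,\Gamma^2\sqrt{2\Lambda}\big)^v.
\]
The kernel is centered in each argument, so its copies on different sets of indices are orthogonal. Averaging thus multiplies the bound by $\binom{K-1}b^{-1}\le(6D/K)^v$.

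Now sum over the $8^v$ choices and over $v$, and integrate over $\xi$ with Minkowski's inequality. For an absolute constant $C$ and $v\le D$, we have $\E\omega^{Cv}\le(2D(1+h))^{C'v}$ with $C'$ absolute. We obtain
\[
(\E U^2)^{1/2}\le\sum_{v=1}^D\delta^{v/2},\qquad\delta=\big(2D(1+h)\big)^{C_1}\frac{\sqrt\Lambda}K,
\]
with $C_1$ absolute. If $\delta\le1/4$, then $\E U^2\le4\delta$, and~\eqref{eq:dual} shows that the error is at least $1-4\delta$. For $\delta>1/4$ that bound is trivial. This proves~\eqref{eq:lower}. \qed

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

In cases (i) and (ii) we choose compact sets $E_1,E_2,E_3\subset\partial\C$, and put
\[
A_i(t)=\{p\in\Omega:\operatorname{dist}(p,LE_i)\le t\},\qquad t_{\max}=L\diam\C.
\]
By convexity, the part of $L\C$ within distance $t\le t_{\max}$ of any of its points contains a translate of $(t/\diam\C)\,\C$. This holds at least $ct^2$ pixels once $t$ exceeds a constant. It follows that $|A_i(t)|\ge ct^2$. If $E_i$ is an arc of positive length, placing disjoint balls along $LE_i$ gives $|A_i(t)|\ge cLt$.

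\paragraph{Case (i).} Let $\Sigma$ be the support of the surface area measure of $\C$~\cite{schneider}. A unit vector $\nu$ lies in $\Sigma$ if, for every $\delta>0$, the boundary points having an outer unit normal within $\delta$ of $\nu$ include an arc of positive length. The set $\Sigma$ is closed and lies in no closed half circle. If it consists of two antipodal pairs, then $\C$ is a parallelogram.

We claim that $\Sigma$ contains $\nu_1,\nu_2,\nu_3$ that cut the circle into three arcs shorter than $\pi$. If some $\nu\in\Sigma$ has $-\nu\notin\Sigma$, take $\nu$ and the two ends of the gap of $\Sigma$ that contains $-\nu$. Otherwise $\Sigma$ is symmetric and contains at least three antipodal pairs. If their angles are $0<\phi<\phi'<\pi$, take $0$, $\phi'$ and $\phi+\pi$.

It follows that, for some $\delta>0$, the convex cones $V_i=\{\tau:\tau\cdot\nu_i\ge2\delta|\tau|\}$ cover the plane. Let $E_i$ be a compact arc of positive length whose points have an outer normal within $\delta$ of $\nu_i$. Then
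\begin{equation}\label{eq:cone}
p\in A_i(t),\quad\tau\in V_i,\quad p+\tau\in\Omega\qquad\Longrightarrow\qquad|\tau|\le t/\delta.
\end{equation}
Indeed, let $\nu$ be such a normal at a point of $LE_i$ within distance $t$ of $p$. The supporting line there gives $\tau\cdot\nu\le t$, while $\tau\cdot\nu\ge\delta|\tau|$. Every $\tau$ lies in some $V_i$, so~\eqref{eq:geom} follows.

Fix a constant $t'$ with $|A_i(t')|\ge cL$. For $p\in A_i(t')$, let $p^*$ maximize the inner product with $\nu_i$ over $\Omega\cap(p+V_i)$. As $V_i$ is a convex cone, $p^*+\tau\notin\Omega$ for every nonzero $\tau\in V_i$. By~\eqref{eq:cone}, $|p^*-p|\le t'/\delta$. Hence there are $\gtrsim L$ distinct pixels $p^*$, and they lie in $A_i(t_0)$ if $t_0\ge t'+t'/\delta$. Choose among them disjoint sets $S_1,S_2,S_3$ of a common size $\asymp L$. Any nonzero $\tau$ lies in some $V_i$ and moves every pixel of $S_i$ out of $\Omega$. So all triples in $S_1\times S_2\times S_3$ are rigid.

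\paragraph{Case (ii).} In the notation of~\eqref{eq:par}, let $E_1$ and $E_2$ be the sides on which $u$ and $v$ are largest, and let $E_3$ be the opposite vertex. For a translation of a triple in $A_1(t)\times A_2(t)\times A_3(t)$, the first two pixels force $u(\tau),v(\tau)\le Ct$. The third forces $u(\tau),v(\tau)\ge-Ct$. This gives~\eqref{eq:geom}. For large $t_0$, the pixels with $u=u_1$ lie in $A_1(t_0)$ and those with $v=v_1$ lie in $A_2(t_0)$, as needed in Section~\ref{sec:assembly}.

\paragraph{Case (iii).} Add the coordinate $p_0=L-\sum_{a\ge1}p_a$. Since $d\not\equiv1\pmod3$, we can split $\{0,\ldots,d\}$ into nonempty sets $I_1,I_2,I_3$ of sizes $j_1=j_2\le j_3\le j_1+1$. Put $A_i(t)=\{p\in\Omega:p_a\le t\text{ for }a\in I_i\}$ and $t_{\max}=L$. Then $|A_i(t)|\asymp L^{d-j_i}(1+t)^{j_i}$. As $j_i+j_{i'}\le d$ for $i\ne i'$, the second part of~\eqref{eq:geom} holds.

A translation of a triple in $A_1(t)\times A_2(t)\times A_3(t)$ has $\tau_a\ge-t$ for all $a$, and $\sum_a\tau_a=0$. This gives the first part of~\eqref{eq:geom}, and rigidity when $t=0$. Let $S_i$ consist of the pixels whose vanishing coordinates are exactly those in $I_i$. Then $|S_i|\asymp L^{d-j_i}$, and the size conditions follow from $j_1+j_2+j_3=d+1$. \qed

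\section{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

From here on we use two forms of hypercontractivity~\cite[Chapter~9]{od}. If $f$ is a polynomial of degree at most $r$ in independent uniform signs, then
\begin{equation}\label{eq:hyper}
\|f\|_4\le3^{r/2}\|f\|_2,\qquad\Pr\big(|f|>t\|f\|_2\big)\le\exp\Big(-\frac r{2e}\,t^{2/r}\Big)\quad\text{for }t\ge(2e)^{r/2}.
\end{equation}

\subsection{Second moments}

Fix $g$. Put $\lambda_k=h^{-1}\sum_{z\in H}g[z]\tilde x_k[z]$ and $F=\operatorname{diag}(\lambda)$. We have $|\lambda_k|=1$ exactly when $g=\pm\tilde x_k|_H$, which happens for at most one $k$. For all other $k$, $\lambda_k^2\le1-1/h$.

For a block $P$, let $X_P$ be the matrix with columns $\tilde x_k|_P$, and let $G_P=X_P^\top X_P/|P|$. Throughout a run, $Z=X_PwX_Q^\top$ for a $K'\times K'$ matrix $w$. Initially $w=F$, and by~\eqref{eq:cp} the steps act as
\[
\text{filter:}\quad w\mapsto FG_Pw,\qquad\qquad\text{coupling:}\quad w\mapsto G_B\odot(G_PwG_Q),
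\]
where $\odot$ is the entrywise product. In each step, $w$ and the Gram matrices depend on different blocks and are therefore independent. The diagonal entries of $G_P$ equal $1$. The off-diagonal entries in any one row are centered and orthogonal, with variance $1/|P|$. In particular, $\E w=F^{R+1}$ at the end of the run.

Let $u$ be the matrix with entries $\E w_{kl}^2$, and put $W=I+\one\one^\top/m$. Entrywise, the matrix $u'$ after one step satisfies
\begin{equation}\label{eq:steps}
\text{filter:}\quad u'\le F^2Wu,\qquad\text{coupling:}\quad u'_{kl}\le\begin{cases}(WuW)_{kk},&k=l,\\ (WuW)_{kl}/m',&k\ne l.\end{cases}
\end{equation}
For a nonnegative matrix, let $|u|_1$ be the sum of its entries, and let $|u|_\infty$ be its largest row or column sum. We write $|u|$ for either one. Multiplication by $W$ on either side increases $|u|$ by a factor of at most $\beta=1+K'/m$.

\subsection{One round}

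We claim that a round takes $u$ to a matrix $u'$ with
\begin{equation}\label{eq:round}
u'\le F^2u+E,\qquad E\ge0,\qquad|E|\le\eta|u|\ \text{ in both norms}.
\end{equation}
For $J=0$, take $E=\one\one^\top u/m$.

For $J>0$, put $\vartheta=\beta^2/m'$, so that $\eta=22J\vartheta\le1$. Fix one of the norms and scale so that $|u|=1$. Let $u_1$ be the matrix after the filter, and $u_{i+1}$ the matrix after the $i$th coupling. Then $|u_1|\le\beta$. The diagonal of $u_1$ exceeds that of $F^2u$ by a matrix of norm at most $1/m\le\vartheta$.

By~\eqref{eq:steps}, the off-diagonal part of $u_{i+1}$ has norm at most $\vartheta|u_i|$. The $i$th coupling increases the $k$th diagonal entry by at most
\[
\frac{(u_i\one)_k+(u_i^\top\one)_k}m+\frac{|u_i|_1}{m^2}.
\]
These increases form a diagonal matrix of norm at most $2\beta|u_i|/m\le2\vartheta|u_i|/\beta$.

We show by induction that $|u_i|\le6+\vartheta^{i-1}\beta$. As long as this holds, $|u_i|\le7\beta$, so each coupling adds at most $14\vartheta$ to the norm of the diagonal. That norm therefore stays below $1+\vartheta+14J\vartheta\le3$. Hence $|u_{i+1}|\le3+\vartheta|u_i|\le6+\vartheta^i\beta$, as required.

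Since $\vartheta^{J-1}\beta\le1$, the off-diagonal part of $u_{J+1}$ has norm at most $7\vartheta$. The positive part $E$ of $u_{J+1}-F^2u$ thus has norm at most $\vartheta+14J\vartheta+7\vartheta\le\eta$. This proves~\eqref{eq:round}.

\subsection{All rounds}

Initially $|u|_\infty\le1$. By~\eqref{eq:round}, $|u|_\infty\le(1+\eta)^R\le1+2R\eta\le2$ after every round. If $|\lambda_k|=1$, then row $k$ of the final $w$ has mean $\lambda_ke_k^\top$. Its expected squared distance from that mean is therefore at most $2R\eta$.

Let $b$ be the sum of the rows of $u$ with $|\lambda_l|<1$. Initially $b\le K'\le n$, and a round gives
\[
b'\le(1-1/h)\,b+\eta(2+b)\le\big(1-1/(2h)\big)b+2\eta.
\]
At the end, $b\le ne^{-R/(2h)}+4h\eta$. Put $w_*=\lambda_ke_ke_k^\top$ if some $|\lambda_k|=1$, and $w_*=0$ otherwise. We have shown that
\begin{equation}\label{eq:err}
\E\|w-w_*\|_{\mathrm F}^2\le2R\eta+4h\eta+1/n=O(\log^{-3}n).
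\end{equation}

Call a run \emph{good} if $\|w-w_*\|_{\mathrm F}^2$ is at most ten times this bound. The runs are good independently, each with probability at least $0.9$. By Hoeffding's inequality, a majority are good except with probability $n^{-6}$.

Condition on the matrices $w$ of all runs. They are independent of $X_{P_*}$ and $X_{Q_*}$. For a good run, each entry of $X_{P_*}(w-w_*)X_{Q_*}^\top$ is a quadratic polynomial with second moment $\|w-w_*\|_{\mathrm F}^2=O(\log^{-3}n)$. By~\eqref{eq:hyper}, its absolute value is at most $1/3$ except with probability $\exp(-c\log^{3/2}n)$. A union bound over entries, runs and guesses completes the proof. \qed

\medskip
An entry $Z[p,q]$ at the end of one run is a polynomial of degree $O(\log^3n)$ in $T$. In the setting of Section~\ref{sec:assembly}, take $g=x_1|_H$. By~\eqref{eq:err}, this entry estimates $x_1[p]x_1[q]$ with mean squared error $O(\log^{-3}n)$, provided the vectors $x_k|_H$ are distinct up to sign. The opposite event has probability at most $K^2/n^3$. On it the conditional error is $O(K')$, because the bound $|u|_\infty\le2$ still holds. The total error is thus $o(1)$, as claimed after Corollary~\ref{cor:lower}.

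\section{Proof of Lemma~\ref{lem:grow}}\label{app:grow}

First let $P$, $Q$ and $\{z\}$ be fixed disjoint subsets of $\Omega$. Suppose that $\mu\le\mu_0$ on $P\times Q\times\{z\}$ and that $|P||Q|\ge K\mu_0\log^7n$. We show that~\eqref{eq:grow} returns $x_k[z]$ except with probability $\exp(-c\log^{7/6}n)$.

The sum in~\eqref{eq:grow}, multiplied by $x_k[z]$, equals $|P||Q|+f$. Here $f$ is a sum of at most $K\mu_0|P||Q|$ monomials
\[
\prod_{a\in\Delta}x_k[a]\prod_{a\in\Delta+\tau}x_l[a],\qquad\Delta=\{p,q,z\},\quad\Delta+\tau\subset\Omega,\quad(l,\tau)\ne(k,0).
\]
Each monomial occurs a bounded number of times. For $l\ne k$, it determines $\Delta$, $l$ and $\tau$. For $l=k$, it is the product over the symmetric difference $\Delta'$ of $\Delta$ and $\Delta+\tau$. A maximal progression $a,a+\tau,\ldots,a+(j-1)\tau$ in $\Delta$ puts both $a$ and $a+j\tau$ in $\Delta'$, and $j\le3$. So $\Delta'$ leaves $O(1)$ choices for $\tau$. For fixed $\tau\ne0$, the map $\Delta\mapsto\Delta'$ is injective, because on finite sets it is linear over $\mathbb F_2$ with trivial kernel. Hence $\|f\|_2^2\le CK\mu_0|P||Q|$, and~\eqref{eq:hyper} with $r=6$ gives the claim.

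If $P$, $Q$ and $\{z\}$ overlap and $|P|,|Q|\ge3$, we first pass to disjoint subsets that keep at least a quarter of $P$ and of $Q$.

Now apply~\eqref{eq:grow} in the following order. From $P_*$ and $Q_*$, compute the signal on $A_3(t_0)$. From $Q_*$ and $A_3(t_0)$, compute it on $A_1(t_0)$. From $A_1(t_0)$ and $A_3(t_0)$, compute it on $A_2(t_0)$. Then pass repeatedly from $t$ to $t'=\min\{2t,t_{\max}\}$, computing the signal on each $A_i(t')$ from the two sets $A_j(t)$ with $j\ne i$. By~\eqref{eq:geom} and the hypothesis, every application satisfies the condition above. The sets do not depend on the data, so a union bound covers all signals, all pixels and all $O(\log n)$ stages.

Finally, suppose that the inputs carry signs $\epsilon_1$ and $\epsilon_2$. Keep a separate array for each of the three families $A_i$. By induction these arrays hold $\epsilon_1x_k$, $\epsilon_2x_k$ and $\epsilon_1\epsilon_2x_k$. At the end all three cover $\Omega$, and their entrywise product is $x_k$. \qed

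\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

Take $S_1,S_2,S_3$ from Lemma~\ref{lem:geom}. Split $S_1$ into halves $O$ and $P_*$. Choose $P\subset S_2$ and $Q\subset S_3$ of size $m=\lfloor L/\log n\rfloor$. For sign vectors $b$ on $P$ and $b'$ on $Q$, and for $z\in S_1$, put
\[
f(z)=\frac1{m^2}\sum_{p\in P,\ q\in Q}b[p]\,b'[q]\,T[z,p,q]=\sum_kv_kx_k[z],\qquad v_k=\frac{(b\cdot x_k|_P)(b'\cdot x_k|_Q)}{m^2}.
\]
\emph{Accept} the pair $(b,b')$ if $|f(z)^2-1|\le\epsilon:=1/\log n$ for all $z\in O$. Condition on the signals on $P\cup Q$. With high probability, distinct signals have inner products at most $\sqrt m\log n$ in absolute value, on $P$ and on $Q$.

For the pair $(x_k|_P,x_k|_Q)$ we have $\|v-e_k\|\le\sqrt K\log^2n/m=O(\log^{-3}n)$. By Hoeffding's inequality, all $K$ such pairs are accepted with high probability.

For an arbitrary pair, the variables $f(z)$ are independent and identically distributed, with
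\[
\E\big(f(z)^2-1\big)^2=(\|v\|^2-1)^2+2\Big(\|v\|^4-\sum_kv_k^4\Big).
\]
If this exceeds $4\epsilon^2$, the Paley--Zygmund inequality and~\eqref{eq:hyper} give $\Pr(|f(z)^2-1|>\epsilon)\ge c$. Such a pair is accepted with probability at most $e^{-cL}$, and there are only $4^m=e^{o(L)}$ pairs. So, with high probability, the displayed quantity is at most $4\epsilon^2$ for every accepted pair. Since $\sum_kv_k^4\le\|v\|^2\max_kv_k^2$, this forces $\|v\mp e_k\|=O(\epsilon)$ for some $k$. In particular, $|b\cdot x_k|_P|\ge0.9m$.

Two accepted pairs with the same $k$ have first vectors whose inner product is at least $0.8m$ in absolute value. For different $k$, it is at most $0.3m$. Keep a maximal family of accepted pairs in which all these absolute values are at most $m/2$. It has exactly one pair for each $k$, and it does not depend on the signals on $P_*$. By Hoeffding's inequality, $\sign f=\pm x_k$ on $P_*$ for every pair in the family, with high probability.

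Exchanging the roles of $S_1$ and $S_2$, we also obtain the vectors $\pm x_l$ on a half $Q_*$ of $S_2$. To match the two lists, fix $z\in S_3$ and compute, up to sign,
\[
\frac1{|P_*||Q_*|}\sum_{p\in P_*,\ q\in Q_*}x_k[p]\,x_l[q]\,T[p,q,z]=\sum_jv'_jx_j[z].
\]
The same bound on inner products gives $\|v'-\delta_{kl}e_k\|=O(\log^{-4}n)$. So, with high probability, the absolute value is $\delta_{kl}+o(1)$ for all $k,l$. Lemma~\ref{lem:grow} completes the recovery, since the minimum in that lemma is $\gtrsim n$. \qed

\section{Proof of Corollary~\ref{cor:noise}}\label{app:noise}

The procedures use $T[p,q,z]$ only for distinct $p,q,z$. Fix the signals and put
\[
\hat T[p,q,z]=\frac{Kn}{\gamma N}\sum_iy[i+p]\,y[i+q]\,y[i+z],
\]
with $y$ extended by zero. The three pixels are distinct, so the noise does not affect the mean. By separation, no term involves two different copies. Hence $\E\hat T=T$.

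Each term of the sum has second moment at most $(1+\sigma)^6$, and shares a pixel or a copy with $O(n)$ other terms. Thus $\operatorname{Var}\hat T\le CK^2n^3(1+\sigma)^6/(\gamma^2N)\le Cn^{-3}$. Up to translation there are $O(n^2)$ entries, and each entry of $T$ is an integer. By Chebyshev's inequality, rounding $\hat T$ gives all of them exactly, except with probability $O(1/n)$. \qed

\end{document}
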